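\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bh}{\mathbf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Uniform limit theorems for high-dimensional SGD:\\ A cube-root law and its critical radius}
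\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In high dimension $N$, the summary statistics of online stochastic gradient descent (SGD) follow an ODE up to an error of order $N^{-1/2}$, provided the initialization is independent of the data. We determine how far this can be made uniform in the initialization, for two-layer ReLU networks of fixed width trained on Gaussian mixtures at the critical step-size. Over a ball of initializations of radius $r$, the largest error is of order $r^{1/3}$, for all small $r\gg N^{-3/2}$. In fact, by choosing the initialization in this ball, one can steer all the statistics at once towards any target within a constant times $r^{1/3}$ of the ODE's prediction. The ball yields $\exp(\Theta(Nr^{2/3}))$ trained weight vectors at mutual distance of order one. Consequently, accuracy on the diffusive scale holds uniformly if and only if $r=O(N^{-3/2})$. For smooth activations the same perturbations have an effect of only $O(r)$. We apply the results to the test loss for a binary mixture and to the signs of the signal overlaps for the XOR mixture.
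\end{abstract}
\maketitle

\part{Introduction and main results}

\section{Introduction}

Much of the theory of high-dimensional SGD rests on a reduction to finitely many summary statistics. This approach goes back to Saad and Solla \cite{SS95} and was made rigorous for teacher--student networks in \cite{Goldt19,Veiga22}. Ben Arous, Gheissari and Jagannath \cite{BGJ} gave a general framework. It yields ODE limits on the scale $1$ and diffusion limits on the scale $N^{-1/2}$ around fixed points. Their main examples include two-layer ReLU networks trained on Gaussian mixtures, with the critical step-size of order $1/N$. Later work treats general covariances \cite{CPPS} and non-Gaussian data \cite{GJ25}.

In all of these theorems the initialization is fixed before the data are drawn. A single data set, however, defines a \emph{training map} on the whole parameter space, and it is natural to ask whether the ODE describes this map on a neighborhood of the initialization. Such a statement is needed whenever the starting point is adjusted or selected using the data on which one then trains. The flow of the ODE is locally Lipschitz. One might therefore expect that moving the initialization by $r$ moves the statistics by $O(r)$, so that even the diffusion limits would survive all perturbations of size $o(N^{-1/2})$.

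The \emph{weights} are known to be sensitive to perturbations. The stability bounds of \cite{HRS16} require a smooth loss. Bassily, Feldman, Guzm\'an and Talwar \cite{BFGT20} constructed nonsmooth convex losses on which two runs drift apart by accumulating orthogonal subgradient steps. In experiments, a change to a single weight can lead to a different network \cite{SD21,Kwok25}, and ReLU is less reproducible than smooth activations \cite{Snapp21}. None of this settles the question for summary statistics. Two runs from nearby fixed initializations have nearly the same statistics, by the limit theorem itself, however far apart their weights may be. We know of no earlier upper or lower bound on the worst case over a ball.

We show that for the ReLU networks of \cite{BGJ} the worst case is of order $r^{1/3}$ (Theorem~\ref{thm:main}). The bounds match up to constants, from $r$ of order $N^{-3/2}$ up to $r$ of order one. The lower bound holds in every direction of the space of statistics. It uses only perturbations that leave the second layer and the overlaps with the class means unchanged. We also count the distinct outcomes of training over the ball (Theorem~\ref{thm:entropy}).

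The exponent has the following heuristic explanation. During a run of order $N$ steps, about $\gamma N$ pre-activations fall within $\gamma$ of the kink of the ReLU. The samples are nearly orthogonal, with norm of order $\sqrt N$. Pushing these pre-activations across the kink therefore takes a perturbation with $r^2\asymp \gamma N\cdot\gamma^2/N$, that is, $\gamma\asymp r^{2/3}$. For a network at a fixed time, this count of sign changes is due to Allen-Zhu, Li and Song \cite{ALS19}, who deduce an upper bound with exponent $1/3$ on the change of the gradient vector. In our setting, the direct contribution of $\gamma N$ altered steps to a scalar statistic is only $O(r^{2/3})$. But each alteration also changes which of the \emph{later} samples activate the neuron, and so redraws part of the gradient noise. The ball thus contains $e^{c\gamma N}$ partly independent runs on one data set. The most extreme of them deviates by $\sqrt{\gamma N}\cdot N^{-1/2}\asymp r^{1/3}$.

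Sections~\ref{sec:binary} and~\ref{sec:xor} apply the results to the two classification problems of \cite{BGJ}. We treat only fixed width, a fixed time horizon and the critical step-size, and we do not identify the sharp constants.

\section{Main results}

Fix a finite set of classes $\iota$, each with a positive probability, a label $y_\iota\in\{0,1\}$ and a mean $\mu_\iota\in\R^q$. We regard $\R^q$ as the span of the first $q$ coordinates of $\R^N$. A sample $(y,X)$ is obtained by drawing $\iota$, setting $y=y_\iota$, and drawing $X\sim\cN(\mu_\iota,I_N/\lambda)$. The parameter is $x=(v,W)\in\R^K\times\R^{K\times N}$, with Euclidean norm $\|x\|$, and the loss is
\[
L(x;y,X)=-y\,v\cdot g(WX)+\log\big(1+e^{v\cdot g(WX)}\big)+\tfrac\alpha2\|x\|^2 .
\]
Here $g(z)=\max(z,0)$ acts entrywise, and $g'(z)=\one\{z\ge0\}$. The step-size is $\delta=c_\delta/N$. The quantities $q,K\ge1$, $\lambda,c_\delta>0$ and $\alpha\ge0$ are arbitrary and do not depend on $N$.

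Let $\sigma$ be the logistic sigmoid, and put $\kappa=1-\alpha\delta$, $z=WX$ and $\rho=y-\sigma(v\cdot g(z))$. One step of SGD sends $x$ to $x^+$, where
\begin{equation}\label{eq:step}
v^+=\kappa v+\delta b,\qquad W^+=\kappa W+\delta aX^{\mathsf T},\qquad a_i=\rho v_ig'(z_i),\quad b_i=\rho g(z_i).
\end{equation}
Given i.i.d.\ samples $(y_\ell,X_\ell)_{\ell\ge1}$, let $F_\ell(x)$ be the $\ell$-th iterate started from $x$. The same samples are used for every $x$. We fix $T>0$ and run for $n=\lfloor T/\delta\rfloor$ steps. We call $g'(z_i)$ the \emph{gate} of neuron $i$. The array of all $nK$ gates along the run is the \emph{gate pattern} of $x$.

Split off the first $q$ coordinates by writing $X=(\bar X,X^\perp)$ and $W=(m,W^\perp)$. The summary statistics are
\[
\bu(x)=(v,m,R),\qquad R=W^\perp(W^\perp)^{\mathsf T}.
\]
They take values in the Euclidean space $\cE=\R^K\times\R^{K\times q}\times\mathrm{Sym}_K$. With $\zeta=W^\perp X^\perp$, set
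\begin{equation}\label{eq:xi}
\xi(x)=\Big(b,\ a\bar X^{\mathsf T},\ a\zeta^{\mathsf T}+\zeta a^{\mathsf T}+\frac{c_\delta}{\lambda}aa^{\mathsf T}\Big),\qquad \bh(\bu(x))=\E\,\xi(x)-\alpha(v,m,2R).
\end{equation}
The law of $\xi(x)$ depends only on $\bu(x)$, and not on $N$. The equation $\dot\bu_t=\bh(\bu_t)$ is the effective dynamics of \cite[Propositions 4.1 and 5.1]{BGJ}, written for a general mixture.

\begin{defn}
A point $(v,m,R)\in\cE$ is \textbf{regular} if $R$ is positive definite and $v_i\ne0$ for all $i$.
\end{defn}

Throughout, $\cK$ is a fixed compact set of regular points, and $x_*$ is a deterministic initialization with $\bu(x_*)\in\cK$. By conditioning, this covers the usual Gaussian initialization. We write $B_r$ for the closed ball of radius $r$ about $x_*$, and $\bu_t$ for the solution of the ODE started from $\bu(x_*)$. Constants may depend on the model, $T$ and $\cK$, but not on $N$, $r$ or $x_*$.

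\begin{thm}\label{thm:main}
There are $c_*,C_*>0$ with the following property. For every $\epsilon>0$ there are $r_0,c,C>0$ such that, for all $r\le r_0$, with probability at least $1-C\exp(-cNr^{2/3})$:
\begin{enumerate}
\item for every $x\in B_r$ and every $\ell\le n$,
\[
|\bu(F_\ell(x))-\bu_{\ell\delta}|\le C_*r^{1/3};
\]
\item for every $\bw\in\cE$ with $|\bw-\bu_T|\le c_*r^{1/3}$, there is $x\in B_r$, with the same $v$ and $m$ as $x_*$, such that
\[
|\bu(F_n(x))-\bw|\le\epsilon r^{1/3}.
\]
\end{enumerate}
\end{thm}

The second theorem describes the image of the ball in parameter space.

\begin{thm}\label{thm:entropy}
There are $r_0,c,C>0$ such that, for all $r\le r_0$, with probability at least $1-C\exp(-cNr^{2/3})$:
\begin{enumerate}
\item the points of $B_r$ have at most $\exp(CNr^{2/3})$ gate patterns, and $F_n(B_r)$ is covered by that many balls of radius $Cr$;
\item $F_n(B_r)$ contains at least $\exp(cNr^{2/3})$ points at mutual distance at least $c$.
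\end{enumerate}
\end{thm}

Thus the metric entropy of $F_n(B_r)$ is of order $Nr^{2/3}$ at every resolution between $Cr$ and a small constant.

\subsection{The critical radius}

For $x\in B_r$, the solution of the ODE started from $\bu(x)$ stays within $O(r)$ of $\bu_t$. Hence Theorem~\ref{thm:main} also gives the largest error over $B_r$ when each run is compared with its own ODE. For a sequence of radii $r_N$, it has two consequences.
\begin{itemize}
\item The error tends to zero in probability, uniformly on $B_{r_N}$, if and only if $r_N\to0$.
\item The error is $O_{\Prob}(N^{-1/2})$, uniformly on $B_{r_N}$, if and only if $r_N=O(N^{-3/2})$.
\end{itemize}
(For the ``if'' statements, apply part (1) to a slightly larger radius when needed.) Below the radius $N^{-3/2}$, or in the absence of a kink, the Lipschitz prediction is correct.

\begin{prop}\label{prop:lipschitz}
There are $c,C>0$ such that the following hold.
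\begin{enumerate}
\item For $r\le 1$, with probability at least $1-CN^{3/2}r-Ce^{-cN}$, all the maps $F_\ell$, $\ell\le n$, are $C$-Lipschitz on $B_r$.
\item Replace $g$ by a fixed $C^2$ function with $g'$ and $g''$ bounded, and let $c,C$ depend on it. Then, with probability at least $1-Ce^{-cN}$, all the maps $F_\ell$, $\ell\le n$, are $C$-Lipschitz on $B_1$.
\end{enumerate}
In both cases the same holds for $\bu\circ F_\ell$.
\end{prop}

A diffusion limit on the scale $N^{-1/2}$ therefore tolerates all perturbations of size $o(N^{-1/2})$ if the activation is smooth. For ReLU it tolerates those of size $o(N^{-3/2})$, and it is destroyed by some perturbation of size $r$ whenever $r\gg N^{-3/2}$.

\subsection{Ideas of the proofs}

For the upper bounds, we show that training is Lipschitz once the gates are frozen. We then control all $2^{nK}$ frozen trajectories with one supermartingale, which penalizes each gate set against the sign of its pre-activation.

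For the lower bounds, we close gates near the kink at random. Each such run is realized \emph{exactly} by SGD from a perturbed initialization. Different random choices separate because two neurons at a small angle disagree on a proportional fraction of the inputs, and each disagreement adds a nearly orthogonal kick. The first of these facts is classical and is central to \cite{Zhao26} in fixed dimension. The second is the mechanism of \cite{BFGT20}. We need separation with an exponential tail bound, so that it holds for all pairs among $e^{c\gamma N}$ runs.

The main step is to find, among these adapted and dependent runs, one that follows a prescribed path. We use a partition function whose logarithm gains a drift from the differences between replicas, as in the martingale approach to directed polymers \cite{CH02,CSY03}. The drift is positive because the noises of two separated runs are singular along different hyperplanes, and so cannot cancel.

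\begin{rem}
The perturbation in Theorem~\ref{thm:main}(2) depends on the data, as it must by the limit theorem of \cite{BGJ}. The proof finds it by trying $\exp(O(Nr^{2/3}))$ explicit candidates. This number is polynomial for $r\le(\log N/N)^{3/2}$. We do not know an efficient search for larger $r$.
\end{rem}

\part{Examples}

In both examples the rows $W_i$ of the initialization are independent $\cN(0,I_N/N)$ vectors, independent of the data. Thus $(m,R)\to(0,I_K)$ in probability.

\section{The test loss for a binary Gaussian mixture}\label{sec:binary}

\subsection{Model and background}
The binary model of \cite[Section 4]{BGJ} has $q=1$ and two equally likely classes, with $(y_\iota,\mu_\iota)=(1,1)$ and $(0,-1)$. Let $\Phi(x)$ be the expected loss on a fresh sample, without the penalty term. It is a function of $\bu(x)$.

\subsection{Analysis}
The cube-root law applies to $\Phi$ in both directions.

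\begin{cor}\label{cor:binary}
Fix a second layer $v$ with nonzero entries. For every sufficiently small $T>0$ there are $c,C>0$ such that, if $N^{-3/2}\ll r\ll1$, then with probability tending to one both
\[
\sup_{x\in B_r}\Phi(F_n(x))-\Phi(F_n(x_*))\qquad\text{and}\qquad \Phi(F_n(x_*))-\inf_{x\in B_r}\Phi(F_n(x))
\]
lie in $[cr^{1/3},Cr^{1/3}]$.
\end{cor}

The restriction on $T$ serves only to verify that a gradient is nonzero. The same proof applies to any mixture, any $T$, and any $C^1$ function of $\bu$ whose gradient does not vanish at the endpoint of the limiting trajectory.

\section{Signs of the overlaps for the XOR Gaussian mixture}\label{sec:xor}

\subsection{Model and background}
The XOR model has $q=2$ and four equally likely classes. The means $(\pm1,0)$ carry the label $1$, and the means $(0,\pm1)$ carry the label $0$. Let $v\sim\cN(0,I_K)$ be independent of $W$ and of the data. From this start, the overlaps $m_{ij}$ remain of order $N^{-1/2}$ for $O(N)$ steps. Their signs matter nonetheless. In the small-noise analysis of \cite[Section 5]{BGJ}, the signs of $v$ and $m$ form the lottery ticket that decides whether an optimal classifier is reached.

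\subsection{Analysis}
Changing the sign of an overlap by hand takes a perturbation of order $N^{-1/2}$. Far smaller perturbations, orthogonal to all the means, can dictate every sign at time $T$. Let $B_r^\perp$ be the set of $x\in B_r$ with the same $v$ and $m$ as $x_*$.

\begin{cor}\label{cor:xor}
Fix any $T>0$. If $N^{3/2}r\to\infty$, then
\[
\min_{\varsigma\in\{\pm1\}^{K\times2}}\ \sup_{x\in B_r^\perp}\ \min_{i,j}\ \varsigma_{ij}\sqrt N\,m_{ij}(F_n(x))\longrightarrow\infty\qquad\text{in probability.}
\]
If $N^{3/2}r\to0$, then $\sup_{x\in B_r}\sqrt N\,|m(F_n(x))-m(F_n(x_*))|\to0$ in probability.
\end{cor}

This is a statement about a fixed time horizon. We do not follow the perturbed runs until they converge.

\part{Proofs}

\section{Notation and basic estimates}\label{sec:basic}

\subsection*{Notational remark}
The proofs are written in terms of a parameter $\gamma\asymp r^{2/3}$. We take $\gamma$ small and $\gamma N$ large. The latter loses nothing, since the probability bounds are vacuous for bounded $\gamma N$. In particular $N$ is large, $\kappa\in[1/2,1]$ and $\kappa^n\ge c$. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-Ce^{-c\gamma N}$. When a statement has an auxiliary parameter ($\epsilon$, $\eta$ or $A$), the constants in ``w.h.p.'' and the thresholds for $\gamma$ and $\gamma N$ may depend on it. No other constant does, unless indicated.

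We use three standard facts, where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.
\begin{enumerate}
\item[(F1)] If $\|Z\|_{\psi_1}$ is below a small absolute constant, then $\E e^Z\le1+\E Z+C\|Z\|_{\psi_1}^2$. Together with the maximal inequality for nonnegative supermartingales, this gives Bernstein's bound. Namely, for $t\le1$, a martingale started at $0$ whose increments have conditional $\psi_1$-norm $O(1)$ stays within $tN$ of $0$ for $n$ steps, with probability at least $1-Ce^{-ct^2N}$.
\item[(F2)] (Hanson--Wright, \cite[Theorem 6.2.1]{Ver18}.) For a standard Gaussian vector $\omega$ and a matrix $B$,
\[
\Prob(|\omega^{\mathsf T}B\omega-\tr B|\ge t)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|_\op\}\big).
\]
\item[(F3)] (\cite[Theorem II.13]{DS01}.) For $k\le d$, the singular values of a $k\times d$ standard Gaussian matrix all lie within $\sqrt k+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.
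\end{enumerate}
The three lemmas of this section are routine, and are proved in Section~\ref{sec:technical}.

\begin{lem}\label{lem:ode}
The field $\bh$ is smooth on $\cU=\{(v,m,R):R\succ0\}$. Solutions started in $\cU$ exist and remain in $\cU$ for all $t\ge0$.
\end{lem}

We can therefore fix $\eta_0>0$, a time $0<t_0\le\min(T,c_\delta)/2$, and compact sets $\cK_2\subset\cK_1\subset\cU$ such that, for every solution with $\bu_0\in\cK$:
\begin{itemize}
\item $\cK_1$ is convex and contains the $\eta_0$-neighborhood of $\{\bu_t:t\le T\}$;
\item $\cK_2$ consists of regular points and contains the $\eta_0$-neighborhood of $\{\bu_t:t\le2t_0\}$.
\end{itemize}
Put $n_0=\lfloor t_0/\delta\rfloor$. Then $cN\le n_0\le N/2$ and $2n_0\le n$.

For $s\in\{0,1\}^K$, the \emph{$s$-step} is \eqref{eq:step} with $g(z_i)$ and $g'(z_i)$ replaced by $s_iz_i$ and $s_i$ everywhere, including in $\rho$. An SGD step is the $s$-step for the \emph{natural} gates $s_i=\one\{z_i\ge0\}$. For every $s$ we have $|a|\le|v|$ and $|b|\le|z|$. If $x^+$ is the result of the $s$-step, define
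\[
\Delta^s(x)=\delta^{-1}\big(\bu(x^+)-\bu(x)\big)-\bh(\bu(x)).
\]
We write $\Delta(x)$ when the gates are the natural ones.

\begin{lem}\label{lem:step}
Uniformly over $x$ with $\bu(x)\in\cK_1$, the following hold for a fresh sample.
\begin{enumerate}
\item $\|\xi\|_{\psi_1}\le C$ and $\|\Delta-(\xi-\E\xi)\|_{\psi_1}\le CN^{-1/2}$.
\item For all $s$, $|\Delta^s|\le\Gamma:=C(1+|\bar X|+|\zeta|+|X^\perp|^2/N)$. Moreover $\|\Gamma\|_{\psi_1}\le C$, and $\E\exp(c\Gamma-z_i^2/t^2)\le Ct$ for all $i$ and all $t>0$.
\end{enumerate}
\end{lem}

In particular $\Prob(|z_i|\le t)\le Ct$. Next, let $(x_\ell)_{\ell_0\le\ell\le n}$ be any sequence of steps with arbitrary gates, and let $\Delta_\ell$ be the corresponding increments. Let $\bw_t$ be a solution of the ODE that stays in $\cK_1$. If $\bu(x_j)\in\cK_1$ for $\ell_0\le j<\ell$, then the discrete Gronwall inequality gives
\begin{equation}\label{eq:gronwall}
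|\bu(x_\ell)-\bw_{\ell\delta}|\le C\Big(|\bu(x_{\ell_0})-\bw_{\ell_0\delta}|+\delta+\delta\max_{k\le\ell}\Big|\sum_{\ell_0<j\le k}\Delta_j\Big|\Big).
\end{equation}

\begin{defn}
A \textbf{$\gamma$-run} uses the natural gates, except that whenever $z_i\in[0,\gamma)$, the gate $s_i$ is set to $0$ with probability $1/2$, by an independent coin. Such a gate is called \emph{forced}. A $0$-run is SGD.
\end{defn}

Let $\cF_\ell$ be generated by the samples and all the coins of the first $\ell$ steps.

\begin{lem}\label{lem:track}
Let $\bw_t$ be a solution of the ODE within $\eta_0/2$ of $\bu_t$ on $[0,T]$. Let $(x_\ell)_{\ell\ge\ell_0}$ be a $\gamma'$-run, $\gamma'\ge0$, from an $\cF_{\ell_0}$-measurable point. Suppose that $t\le\eta_0/2$ and
\[
\gamma'+N^{-1/2}+|\bu(x_{\ell_0})-\bw_{\ell_0\delta}|\le ct .
\]
Then, given $\cF_{\ell_0}$, we have $\max_{\ell_0\le\ell\le n}|\bu(x_\ell)-\bw_{\ell\delta}|\le t$ with probability at least $1-Ce^{-ct^2N}$.
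\end{lem}

\section{Proofs of the upper bounds}

\subsection{Training with frozen gates}
For a pattern $s=(s_\ell)_{\ell\le n}$, let $F^s_\ell(x)$ be the result of taking the $s_1$-step, \dots, the $s_\ell$-step from $x$. Let $z^s_\ell(x)\in\R^K$ be the pre-activation at step $\ell$ of this trajectory.

\begin{lem}\label{lem:frozen}
With probability at least $1-Ce^{-cN}$, for all patterns $s$ and all $x,x'\in B_1$, we have $\max_{\ell\le n}\|F^s_\ell(x)\|\le C$ and
\begin{equation}\label{eq:frozen}
\max_{\ell\le n}\|F^s_\ell(x)-F^s_\ell(x')\|^2+\frac1N\sum_{\ell\le n}|z^s_\ell(x)-z^s_\ell(x')|^2\le C\|x-x'\|^2 .
\end{equation}
The same holds for SGD with an activation as in Proposition~\ref{prop:lipschitz}(2).
\end{lem}

\begin{proof}
We use only that each neuron, at each step, applies an activation whose value at $0$ and whose first two derivatives are uniformly bounded. This covers both cases.

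\emph{Step 1: a linear estimate.} Let $\eta\in(0,1)$. Partition $\{1,\dots,n\}$ into $O_\eta(1)$ intervals $I$ of length at most $c'\eta^2N$, where $c'\le1$ is a small constant. Let $L_I$ be the $I\times I$ matrix with entries $\kappa^{\ell-1-j}(X_\ell\cdot X_j)\one\{j<\ell\}$. We claim that $\|L_I\|_\op\le\eta N$ with probability at least $1-Ce^{-c(\eta)N}$.

For unit vectors $e,f\in\R^I$, the contribution of the $X^\perp$ coordinates to $e^{\mathsf T}L_If$ is a Gaussian quadratic form. Its matrix is $\lambda^{-1}D\otimes I_{N-q}$, where $D_{\ell j}=\kappa^{\ell-1-j}e_\ell f_j\one\{j<\ell\}$. Since $\tr D=0$ and $\|D\|_F\le1$, (F2) shows that the form exceeds $\eta N/4$ in modulus with probability at most $2e^{-c\eta^2N}$. Take a union bound over two $\frac14$-nets of size at most $9^{|I|}$. For $c'$ small, this bounds the $X^\perp$ part of $L_I$ by $\eta N/2$ in operator norm. The $\bar X$ part has Frobenius norm at most $\sum_{\ell\in I}|\bar X_\ell|^2$. By a Chernoff bound, this is at most $\eta N/2$ with the required probability. This proves the claim.

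By (F3), we may also assume that the $n\times N$ data matrix has operator norm at most $C\sqrt N$. Write $I=(\ell_0,\ell_1]$ and $\|f\|_I^2=N^{-1}\sum_{\ell\in I}|f_\ell|^2$. Unrolling \eqref{eq:step} gives $z_\ell=\kappa^{\ell-1-\ell_0}W_{\ell_0}X_\ell+\delta\sum_{j\in I}(L_I)_{\ell j}a_j$ for $\ell\in I$. Hence
\begin{equation}\label{eq:linear}
\|z\|_I\le C\|W_{\ell_0}\|+C\eta\|a\|_I,\qquad \max_{\ell\in I}\|W_\ell\|\le\|W_{\ell_0}\|+C\|a\|_I ,
\end{equation}
with $C$ independent of $\eta$. By linearity, \eqref{eq:linear} also holds for the difference of two trajectories.

\emph{Step 2: boundedness.} Let $\bar v=\max_{\ell_0\le\ell\le\ell_1}|v_\ell|$. We have $|a_\ell|\le C|v_{\ell-1}|$ and $|b_\ell|\le C(1+|z_\ell|)$. Since $|I|\le\eta^2N$, Cauchy--Schwarz gives
\[
\|a\|_I\le C\eta\bar v,\qquad \bar v\le|v_{\ell_0}|+C\eta(1+\|z\|_I).
\]
For a small fixed $\eta$, these bounds and \eqref{eq:linear} yield $\max_{\ell\in I}\|x_\ell\|+\|z\|_I\le C(1+\|x_{\ell_0}\|)$. Put $\beta_\ell=1+|z_\ell|$ and iterate over the intervals. We obtain $\max_{\ell\le n}\|x_\ell\|\le C$ and $N^{-1}\sum_{\ell\le n}\beta_\ell^2\le C$.

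\emph{Step 3: differences.} Let a hat denote the difference between the trajectories from $x$ and $x'$, and let $\beta_\ell$ refer to the first of them. By Step 2,
\[
|\hat\rho_\ell|+|\hat a_\ell|\le C\big(\beta_\ell|\hat v_{\ell-1}|+|\hat z_\ell|\big),\qquad |\hat b_\ell|\le C\beta_\ell\big(\beta_\ell|\hat v_{\ell-1}|+|\hat z_\ell|\big).
\]
Since $\delta\sum_\ell\beta_\ell^2\le C$, the discrete Gronwall inequality and Cauchy--Schwarz give, on any interval $I=(\ell_0,\ell_1]$,
\[
\max_{\ell\in I}|\hat v_\ell|\le C(|\hat v_{\ell_0}|+\|\hat z\|_I),\qquad\text{and hence}\qquad\|\hat a\|_I\le C(|\hat v_{\ell_0}|+\|\hat z\|_I).
\]
These constants do not depend on $I$. Now apply \eqref{eq:linear} with a second, smaller value of $\eta$. We get $\|\hat z\|_I\le C\|\hat x_{\ell_0}\|$, and then $\max_{\ell\in I}\|\hat x_\ell\|\le C\|\hat x_{\ell_0}\|$. Iterating over the intervals proves \eqref{eq:frozen}.
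\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
Part (2) is contained in Lemma~\ref{lem:frozen}. For part (1), let $s$ be the gate pattern of $x_*$. By \eqref{eq:frozen}, $|z^s_\ell(x)-z^s_\ell(x_*)|\le C\sqrt Nr$ for all $x\in B_r$ and all $\ell$. By Lemmas~\ref{lem:track} and~\ref{lem:step}(2), all $nK$ pre-activations of the run from $x_*$ exceed $C\sqrt Nr$ in modulus, except with probability $O(N^{3/2}r+e^{-cN})$. In that case $s$ is the gate pattern of every $x\in B_r$, and \eqref{eq:frozen} applies. Finally, $\bu$ is Lipschitz on bounded sets, uniformly in $N$.
\end{proof}

\subsection{Summing over gate patterns}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:entropy}(1)]
Let $\gamma=r^{2/3}$. Call a pattern $s$ of length $\ell$ \emph{alive} if $\bu(F^s_j(x_*))\in\cK_1$ for all $j<\ell$. For such $s$, let $D_\ell(s)$ be the sum of the increments $\Delta_j$, $j\le \ell$, along the frozen trajectory from $x_*$. Define the cost
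\[
V_\ell(s)=\sum_{j\le\ell}\sum_{i\le K}z^s_{j,i}(x_*)^2\,\one\big\{s_{j,i}\ne\one\{z^s_{j,i}(x_*)\ge0\}\big\}.
\]
Let $e$ be zero or a signed element of a fixed orthonormal basis of $\cE$, and put
\[
Z_\ell=\sum_{s\text{ alive, of length }\ell}\exp\big(-\gamma^{-2}V_\ell(s)+\sqrt\gamma\,e\cdot D_\ell(s)\big),\qquad Z_0=1 .
\]

Condition on $\cF_\ell$, and consider a pattern of length $\ell$ whose extensions are alive. Its extension by the natural gates multiplies its weight by $e^{\sqrt\gamma\,e\cdot\Delta}$. By (F1) and Lemma~\ref{lem:step}(1), this factor has mean at most $1+C\sqrt{\gamma/N}+C\gamma\le1+C\gamma$. The factors of all the other extensions sum to at most $2^K\sum_ie^{\sqrt\gamma\,\Gamma-z_i^2/\gamma^2}$. By Lemma~\ref{lem:step}(2), this has mean at most $C\gamma$. Thus $\E[Z_{\ell+1}\mid\cF_\ell]\le(1+C\gamma)Z_\ell$. By the maximal inequality, w.h.p.
\begin{equation}\label{eq:Zupper}
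\max_{\ell\le n}Z_\ell\le e^{C\gamma N}\qquad\text{for every choice of }e .
\end{equation}

Assume \eqref{eq:frozen} and \eqref{eq:Zupper}. Let $s$ be the gate pattern of some $x\in B_r$, so that $F_\ell(x)=F^s_\ell(x)$. At each index counted in $V_n(s)$, the point $0$ lies between $z^s_{j,i}(x)$ and $z^s_{j,i}(x_*)$. Hence \eqref{eq:frozen} gives
\[
\gamma^{-2}V_n(s)\le C\gamma^{-2}Nr^2=C\gamma N .
\]
As long as the initial segments of $s$ are alive, \eqref{eq:Zupper} now gives $|D_\ell(s)|\le C\sqrt\gamma N$. Then \eqref{eq:gronwall} gives $|\bu(F^s_\ell(x_*))-\bu_{\ell\delta}|\le C\sqrt\gamma<\eta_0$. By induction, $s$ is alive and this bound holds for all $\ell\le n$. Since $\|F_\ell(x)-F^s_\ell(x_*)\|\le Cr$, Theorem~\ref{thm:main}(1) follows.

For $e=0$, each such pattern contributes at least $e^{-C\gamma N}$ to $Z_n$. So there are at most $e^{C\gamma N}$ of them, and the balls of radius $Cr$ about the points $F^s_n(x_*)$ cover $F_n(B_r)$.
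\end{proof}

\section{Exponentially many transverse runs}

For $w,w'\in\R^N$, let $S(w,w')=|w\wedge w'|^2=|w|^2|w'|^2-(w\cdot w')^2$.

\begin{defn}
Parameters $x$ and $x'$ are \textbf{$\theta$-transverse} if $S(W_i,W'_j)\ge\theta$ for all $i,j\le K$, including $i=j$.
\end{defn}

The next lemma says that updates along a common sample cannot shrink $S$ by much, whatever their coefficients.

\begin{lem}\label{lem:area}
Let $(w_\ell)$ and $(w'_\ell)$, $\ell_0\le\ell\le n$, be adapted sequences in $\R^N$. Suppose that $w_\ell=\kappa w_{\ell-1}+\delta a_\ell X_\ell$ and $w'_\ell=\kappa w'_{\ell-1}+\delta a'_\ell X_\ell$ for some scalars $a_\ell,a'_\ell$. Put $S_\ell=S(w_\ell,w'_\ell)$ and $d_\ell=a'_\ell w_{\ell-1}-a_\ell w'_{\ell-1}$. With probability at least $1-Ce^{-cN}$,
\[
S_\ell\ge c\Big(S_{\ell_0}+\frac1N\sum_{\ell_0<j\le\ell}|d_j|^2\Big)\qquad\text{for all }\ell_0\le\ell\le n .
\]
\end{lem}

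\begin{proof}
We have
\[
w_j\wedge w'_j=\kappa^2\,w_{j-1}\wedge w'_{j-1}+\kappa\delta\,d_j\wedge X_j .
\]
Let $P_j$ be the projection onto an $\cF_{j-1}$-measurable plane containing $w_{j-1}$ and $w'_{j-1}$. The bivector $d_j\wedge(X_j-P_jX_j)$ is orthogonal to all bivectors of that plane. Therefore
\[
S_j\ge\kappa^4S_{j-1}-2\delta\sqrt{S_{j-1}}\,|d_j||P_jX_j|+\kappa^2\delta^2|d_j|^2|X_j-P_jX_j|^2 .
\]
With probability at least $1-Ce^{-cN}$, we have $|X_j-P_jX_j|^2\ge N/(2\lambda)$ for all $j$. Young's inequality then gives
\[
S_j\ge(1-\epsilon_j)S_{j-1}+\frac cN|d_j|^2,\qquad\epsilon_j=\frac CN\big(1+|P_jX_j|^2\big).
\]
Given $\cF_{j-1}$, the variable $|P_jX_j|^2$ has $\psi_1$-norm $O(1)$. So with probability at least $1-Ce^{-cN}$, all the $\epsilon_j$ are at most $1/2$ and $\sum_j\epsilon_j\le C$. Then $\prod_j(1-\epsilon_j)\ge c$, and the claim follows by iteration.
\end{proof}

\begin{lem}\label{lem:split}
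There is a constant $\theta_0>0$ such that two $\gamma$-runs from $x_*$, with the same data and independent coins, are w.h.p.\ $\theta_0$-transverse at step $n_0$.
\end{lem}

\begin{proof}
For $i\ne j$, initially $S(W_i,W'_j)\ge R_{ii}R_{jj}-R_{ij}^2\ge c$, and Lemma~\ref{lem:area} suffices. It remains to treat the $i$-th rows of the two runs. We use the notation of Lemma~\ref{lem:area} for this pair. By Lemma~\ref{lem:track}, the statistics of both runs stay in $\cK_2$ up to step $n_0$, with probability at least $1-Ce^{-cN}$.

We claim that, for a constant $c'>0$ and whenever both statistics are in $\cK_2$ at step $\ell-1$,
\begin{equation}\label{eq:disagree}
p_\ell:=\Prob\big(|d_\ell|\ge c'\mid\cF_{\ell-1}\big)\ge c\big(\gamma+\sqrt{S_{\ell-1}}\big).
\end{equation}
Let $U$ be a $2K$-dimensional subspace containing all the current rows of both runs. The projection of $X_\ell$ to $U$ has density at least $c$ on the unit ball of $U$. On that ball all pre-activations are bounded, so $|\rho|,|\rho'|\ge c$ for any label and any gates. If moreover the two gates of neuron $i$ differ, then $|d_\ell|$ equals $|\rho v_i||W'_i|$ or $|\rho'v'_i||W_i|$. Both are at least $c'$, by regularity.

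Within the ball, the slab $\{0\le z_i<\gamma\}$ has volume at least $c\gamma$. The wedge $\{z_i\ge0>z'_i\}$ has volume proportional to the angle between $W_i$ and $W'_i$, which is at least $c\sqrt{S_{\ell-1}}$. On either set, the gates differ with probability at least $1/2$ over the coins. This proves \eqref{eq:disagree}.

Let $J_\ell=\#\{j\le\ell:|d_j|\ge c'\}$. Lemma~\ref{lem:area} gives $S_\ell\ge cJ_\ell/N$. Also, $\exp(-J_\ell+\frac12\sum_{j\le\ell}p_j)$ is a supermartingale. Hence there is $c''\in(0,1]$ such that, for any $t>0$, with probability at least $1-e^{-t}-Ce^{-cN}$,
\[
J_\ell\ge c''\sum_{0\le j<\ell}\big(\gamma+\sqrt{J_j/N}\big)-t\qquad\text{for all }\ell\le n_0 .
\]
Take $\ell_1=\lfloor n_0/2\rfloor$ and $t=c''\gamma\ell_1-1$. Then w.h.p., for $0\le k\le n_0-\ell_1$,
\[
J_{\ell_1+k}\ge1+c''\sum_{0\le j<k}\sqrt{J_{\ell_1+j}/N}.
\]
By induction, $J_{\ell_1+k}\ge1+(c''k/4)^2/N$. Indeed, this bound for $j<k$ gives $\sqrt{J_{\ell_1+j}/N}\ge c''(j+1)/(8N)$, and summing over $j$ gives it for $k$. Thus $J_{n_0}\ge cN$, and so $S_{n_0}\ge c$.
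\end{proof}

We now turn $\gamma$-runs into true SGD runs from perturbed initializations.

\begin{prop}\label{prop:packing}
There are constants $c_0,\theta>0$ and $C_0\ge1$ with the following property. Let $M=\lceil e^{c_0\gamma N}\rceil$. There are $\cF_{n_0}$-measurable points $x^1,\dots,x^M$, with the same $v$ and $m$ as $x_*$, such that for each fixed $\eta>0$, w.h.p.:
\begin{enumerate}
\item $\|x^k-x_*\|\le C_0\gamma^{3/2}$ for all $k$;
\item $F_\ell(x^k)$ and $F_\ell(x^{k'})$ are $\theta$-transverse for all $k\ne k'$ and all $n_0\le\ell\le n$;
\item $|\bu(F_{n_0}(x^k))-\bu_{n_0\delta}|\le\eta\sqrt\gamma$ for at least half of the indices $k$.
\end{enumerate}
\end{prop}

\begin{proof}
Consider one $\gamma$-run $(\tilde x_\ell)_{\ell\le n_0}$ from $x_*$. For each $i$, let $H_i\in\{0\}^q\times\R^{N-q}$ be the solution of least norm of
\[
\kappa^{\ell-1}H_i\cdot X_\ell=-\gamma\,\one\{\text{gate $i$ is forced at step $\ell$}\},\qquad\ell\le n_0 .
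\]
It exists almost surely, since $n_0\le N-q$. Let $H$ have rows $H_i$, and put $x=x_*+(0,H)$. We claim that
\begin{equation}\label{eq:shadow}
F_\ell(x)=\tilde x_\ell+(0,\kappa^\ell H)\qquad\text{for all }\ell\le n_0 .
\end{equation}
Suppose this holds at step $\ell-1$. If gate $i$ is not forced at step $\ell$, then both processes have the same pre-activation and use the natural gate. If it is forced, then the pre-activation of SGD is $\tilde z_{\ell,i}-\gamma<0$, so the neuron has output and gate $0$ in both processes. Thus $\rho$, $a$ and $b$ agree, and \eqref{eq:shadow} holds at step $\ell$.

While the statistics are in $\cK_1$, each gate is forced with conditional probability at most $C\gamma$. By a Chernoff bound and Lemma~\ref{lem:track}, w.h.p.\ at most $C\gamma N$ gates are forced. By (F3) and $n_0\le N/2$, the matrix with rows $X^\perp_1,\dots,X^\perp_{n_0}$ has least singular value at least $c\sqrt N$, with probability at least $1-2e^{-cN}$. So w.h.p.
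\[
\|H\|^2\le\frac CN\cdot\gamma^2\cdot\gamma N\le C_0^2\gamma^3 .
\]

Apply this construction to $M$ runs with the same data and independent coins. For $c_0$ small, we can take a union bound over all runs and all pairs of runs. This gives (1). By Lemma~\ref{lem:split}, it also shows that the $\gamma$-runs are pairwise $\theta_0$-transverse at step $n_0$. They have bounded norm, so by \eqref{eq:shadow} the points $F_{n_0}(x^k)$ are pairwise $\theta_0/2$-transverse. From step $n_0$ on, the sequences $F_\ell(x^k)$ are adapted. Lemma~\ref{lem:area} with $\ell_0=n_0$, and another union bound, give (2).

Finally, by Lemma~\ref{lem:track}, each $\gamma$-run satisfies $|\bu(\tilde x_{n_0})-\bu_{n_0\delta}|\le\eta\sqrt\gamma/2$ w.h.p. By Markov's inequality, w.h.p.\ at least half of them do. The shift in \eqref{eq:shadow} changes $\bu$ by $O(\gamma^{3/2})$, which proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(2)]
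Take $\gamma=(r/C_0)^{2/3}$ in Proposition~\ref{prop:packing}. The points $F_n(x^k)$ have bounded norm, by Lemma~\ref{lem:frozen}. Since $S(w,w')\le|w|^2|w-w'|^2$, they are at mutual distance at least $c$. The conclusion concerns the data alone, so the auxiliary coins can be discarded.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:main}}

\subsection{Transverse runs have non-degenerate joint noise}

\begin{lem}\label{lem:nondeg}
There is $c>0$ such that the following holds. Let $x$ and $x'$ be $\theta$-transverse, with statistics in $\cK_2$. Evaluate $\xi(x)$ and $\xi(x')$ on the same sample. Then for all $p,p'\in\cE$,
\[
\operatorname{Var}\big(p\cdot\xi(x)-p'\cdot\xi(x')\big)\ge c\,(|p|^2+|p'|^2).
\]
\end{lem}

\begin{proof}
After a rotation of the last $N-q$ coordinates, all rows of $W$ and $W'$ lie in $\R^{q+2K}$. So we may assume that $N=q+2K$. Normalize $|p|^2+|p'|^2=1$. The admissible $(x,x',p,p')$ then form a compact set, on which the variance is continuous by dominated convergence. It suffices to show that the variance is never zero.

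Suppose it is zero, and fix a label $y$ of positive probability. Given $y$, the vector $X$ has a positive density. So there is a constant $t$ such that
\begin{equation}\label{eq:identity}
p\cdot\xi(x)=p'\cdot\xi(x')+t\qquad\text{for Lebesgue-almost every }X .
\end{equation}
Fix $i$. The rows of $W$ are linearly independent. Hence $\{z_i=0,\ z_j<0\text{ for all }j\ne i\}$ is a nonempty, relatively open subset of the hyperplane $\{z_i=0\}$. By transversality, each hyperplane $\{z'_j=0\}$ is different from this one. We can therefore choose a ball $O$, centered on $\{z_i=0\}$, on which $z_j<0$ for $j\ne i$ and no $z'_j$ vanishes.

The right side of \eqref{eq:identity} is real analytic on $O$. The left side vanishes on $O\cap\{z_i<0\}$, because all gates of $x$ are closed there. So the right side vanishes on all of $O$, and then the left side vanishes on $O\cap\{z_i>0\}$ too. There $\rho=y-\sigma(v_iz_i)\ne0$. Write $p=(p^v,p^m,p^R)$, use \eqref{eq:xi} and divide by $\rho$. On this open set we obtain
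\[
p^v_iz_i+v_i\,p^m_i\cdot\bar X+2v_i\sum_jp^R_{ij}\zeta_j+\frac{c_\delta}\lambda v_i^2\,p^R_{ii}\,\big(y-\sigma(v_iz_i)\big)=0 .
\]
The first three terms are linear in $X$. Since $v_i\ne0$, the function $\sigma(v_iz_i)$ is not affine on any open set. Hence $p^R_{ii}=0$.

Since $R\succ0$, the coordinates of $\bar X$ and $\zeta$ are linearly independent functionals of $X$. Recall that $z_i=m_i\cdot\bar X+\zeta_i$. The coefficient of $\zeta_i$ gives $p^v_i=0$. The remaining coefficients then give $p^m_i=0$ and $p^R_{ij}=0$ for all $j$. As $i$ was arbitrary, $p=0$. By symmetry $p'=0$, a contradiction.
\end{proof}

\subsection{Some run follows a prescribed path}
Let $x^1,\dots,x^M$ be the points of Proposition~\ref{prop:packing}.

\begin{prop}\label{prop:steer}
There are constants $c_1\in(0,1)$ and $A_0\ge1$ with the following property. Let $(\phi_\ell)_{n_0\le\ell\le2n_0}$ be a deterministic path in $\cE$ such that
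\begin{equation}\label{eq:path}
\phi_{n_0}=\bu_{n_0\delta},\qquad|\phi_\ell-\bu_{\ell\delta}|\le\sqrt\gamma,\qquad|\phi_{\ell+1}-\phi_\ell-\delta\bh(\phi_\ell)|\le c_1\delta\sqrt\gamma .
\end{equation}
Then for each fixed $A\ge A_0$, w.h.p.
\[
\min_{k\le M}|\bu(F_{2n_0}(x^k))-\phi_{2n_0}|^2\le\frac{2c_0c_\delta}A\,\gamma .
\]
\end{prop}

\begin{proof}
Put
\[
Y^k_\ell=\bu(F_\ell(x^k))-\phi_\ell,\qquad Z_\ell=\sum_{k\le M}\exp\Big(-\frac A{2\delta}|Y^k_\ell|^2\Big).
\]
Since $M\le2e^{c_0\gamma N}$, it suffices to show that $Z_{2n_0}\ge2$ w.h.p. Call step $\ell$ \emph{good} if
\begin{enumerate}
\item[(i)] the points $F_\ell(x^k)$ are pairwise $\theta$-transverse, and $|Y^k_\ell|\le C_1\sqrt\gamma$ for all $k$; and
\item[(ii)] $Z_\ell\ge2$.
\end{enumerate}
By Proposition~\ref{prop:packing} and Theorem~\ref{thm:main}(1), we can fix $C_1$ so that w.h.p.\ (i) holds for all $n_0\le\ell\le2n_0$. At a good step, all the statistics lie in $\cK_2$. Let $\Omega_\ell=\{|X^\perp_\ell|^2\le2N/\lambda\}$. We will find constants $\tau\in(0,1)$, $A_0$ and $C_2$, independent of $A$ and $c_1$, such that at a good step
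\begin{equation}\label{eq:negmoment}
\E\big[(Z_{\ell+1}/Z_\ell)^{-\tau}\one_{\Omega_{\ell+1}}\,\big|\,\cF_\ell\big]\le1+C_2\big(c_1^2\gamma+A/N\big).
\end{equation}

\emph{Step 1: the increments.} Condition on $\cF_\ell$ and assume that $\ell$ is good. Let $\pi_k$ be the $k$-th term of $Z_\ell$ divided by $Z_\ell$, and write $\langle f\rangle=\sum_k\pi_kf_k$. By (ii), $\pi_k\le1/2$ for all $k$. Let $\xi_k$ and $\Delta_k$ be $\xi$ and $\Delta$ at the point $F_\ell(x^k)$, evaluated on the next sample. By \eqref{eq:path},
\[
Y^k_{\ell+1}=Y^k_\ell+\delta(\Delta_k+e_k),\qquad|e_k|\le C|Y^k_\ell|+c_1\sqrt\gamma ,
\]
where $e_k$ is $\cF_\ell$-measurable. Put $p_k=AY^k_\ell$ and
\[
G_k=-p_k\cdot(\Delta_k+e_k)-\frac{A\delta}2|\Delta_k+e_k|^2\one_{\Omega_{\ell+1}},\qquad G^0_k=-p_k\cdot(\xi_k-\E\xi_k).
\]
On $\Omega_{\ell+1}$ we have $Z_{\ell+1}/Z_\ell=\langle e^G\rangle$. By Lemma~\ref{lem:step}(2), $|\Delta_k|\one_{\Omega_{\ell+1}}$ is sub-Gaussian, so its square has $\psi_1$-norm $O(1)$. With Lemma~\ref{lem:step}(1), this gives
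\begin{equation}\label{eq:Gbounds}
\|G^0_k\|_{\psi_1}\le C|p_k|,\qquad\|G_k-G^0_k\|_{\psi_1}\le C\epsilon_k,\qquad\epsilon_k:=\frac{|p_k|^2}A+|p_k|\Big(c_1\sqrt\gamma+\frac1{\sqrt N}\Big)+\frac AN .
\end{equation}
By (i), all the $|p_k|$ and $\epsilon_k$ are as small as we wish, once $\gamma$ is small in terms of $A$.

\emph{Step 2: the gain from diversity.} Let $\chi(t)=\min(t^2,1)$, and put $Q=\langle\chi(G-\langle G\rangle)\rangle\in[0,1]$. Since $\chi(s-t)\le2\chi(s)+2\chi(t)$,
\[
4Q\ge\sum_{k\ne k'}\pi_k\pi_{k'}\,\chi(G_k-G_{k'}).
\]
The function $\chi$ is $2$-Lipschitz and satisfies $\chi(t)\ge t^2-t^4$. For $k\ne k'$, Lemma~\ref{lem:nondeg}, \eqref{eq:Gbounds} and the smallness of the $p_k$ therefore give
\begin{align*}
\E\chi(G_k-G_{k'})&\ge\E(G^0_k-G^0_{k'})^2-\E(G^0_k-G^0_{k'})^4-C(\epsilon_k+\epsilon_{k'})\\
&\ge c(|p_k|^2+|p_{k'}|^2)-C(\epsilon_k+\epsilon_{k'}).
\end{align*}
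Summing over $k\ne k'$ and using $1-\pi_k\ge1/2$, we get
\begin{equation}\label{eq:Q}
\E Q\ge c\langle|p|^2\rangle-C\langle\epsilon\rangle .
\end{equation}

\emph{Step 3: proof of \eqref{eq:negmoment}.} For all real $t$ we have $e^t\ge1+t+\chi(t)/3$. Hence
\[
\langle e^G\rangle\ge e^{\langle G\rangle}(1+Q/3)\ge e^{\langle G\rangle+Q/4}.
\]
By the AM--GM and Jensen inequalities,
\[
\langle e^G\rangle^{-\tau}\le\tfrac12\langle e^{-2\tau G}\rangle+\tfrac12e^{-\tau Q/2}\le\tfrac12\langle e^{-2\tau G}\rangle+\tfrac12-\tfrac\tau8Q .
\]
Since $\E G^0_k=0$, (F1) and \eqref{eq:Gbounds} give $\E e^{-2\tau G_k}\le1+C\tau\epsilon_k+C\tau^2|p_k|^2$. Combining this with \eqref{eq:Q},
\[
\E\langle e^G\rangle^{-\tau}\le1+\tau\Big(-c\langle|p|^2\rangle+C\tau\langle|p|^2\rangle+C\langle\epsilon\rangle\Big).
\]
Choose $\tau$ small and $A_0$ large, so that $C\tau+C/A_0\le c/2$. Young's inequality absorbs the term of $\epsilon_k$ that is linear in $|p_k|$, at the cost of $C(c_1^2\gamma+1/N)$. This proves \eqref{eq:negmoment}.

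\emph{Step 4: conclusion.} Apply Proposition~\ref{prop:packing}(3) with $\eta^2=c_0c_\delta/(2A)$. Then w.h.p.
\[
Z_{n_0}\ge\tfrac12Me^{-c_0\gamma N/4}\ge2e^{c_0\gamma N/2}.
\]
Let $\ell_*$ be the first step in $[n_0,2n_0]$ that is not good, or $2n_0$ if there is none. Let $\Omega=\bigcap_{n_0<\ell\le2n_0}\Omega_\ell$, which holds w.h.p. Iterating \eqref{eq:negmoment} gives
\[
\E\big[Z_{\ell_*}^{-\tau}\one_\Omega\,\big|\,\cF_{n_0}\big]\le Z_{n_0}^{-\tau}\exp\big(C_2(c_1^2\gamma N+A)\big).
\]
Fix $c_1$ with $C_2c_1^2\le\tau c_0/4$. This choice does not depend on $A$. On the event $\{Z_{n_0}\ge2e^{c_0\gamma N/2}\}$, Markov's inequality gives
\[
\Prob\big(\{Z_{\ell_*}<2\}\cap\Omega\,\big|\,\cF_{n_0}\big)\le e^{C_2A}e^{-\tau c_0\gamma N/4}.
\]
So w.h.p.\ both (i) and (ii) hold at $\ell_*$. Then $\ell_*=2n_0$ and $Z_{2n_0}\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $\gamma=(r/C_0)^{2/3}$, so that w.h.p.\ all the $x^k$ lie in $B_r$. Fix a target $\bw$ with $|\bw-\bu_T|\le c_2\sqrt\gamma$, where $c_2$ is a small constant. Let $\bw_t$ solve the ODE backwards from $\bw_T=\bw$. By Gronwall's inequality, it exists on $[0,T]$ and satisfies $|\bw_t-\bu_t|\le Cc_2\sqrt\gamma$. Define
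\[
\phi_\ell=\bu_{\ell\delta}+\frac{\ell-n_0}{n_0}(\bw_{\ell\delta}-\bu_{\ell\delta}),\qquad n_0\le\ell\le2n_0 .
\]
Since $1/n_0\le C\delta$ and $\bh$ is Lipschitz on $\cK_1$,
\[
|\phi_{\ell+1}-\phi_\ell-\delta\bh(\phi_\ell)|\le C\delta(c_2\sqrt\gamma+\delta).
\]
So \eqref{eq:path} holds for a choice of $c_2$ that does not depend on $\epsilon$.

By Proposition~\ref{prop:steer}, w.h.p.\ some $\cF_{2n_0}$-measurable index $k$ satisfies
\[
|\bu(F_{2n_0}(x^k))-\bw_{2n_0\delta}|\le C\sqrt{\gamma/A}.
\]
Take $A$ large in terms of $\epsilon$. Apply Lemma~\ref{lem:track} to this run from step $2n_0$, with $\gamma'=0$ and $t=\epsilon\sqrt\gamma/4$. Since $|\bw_{n\delta}-\bw|\le C\delta$, w.h.p.\ $|\bu(F_n(x^k))-\bw|\le\epsilon\sqrt\gamma/2$.

The ball of targets has an $(\epsilon\sqrt\gamma/2)$-net whose size is bounded in terms of $\epsilon$. A union bound over this net proves the claim, with $c_*=c_2C_0^{-1/3}$.
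\end{proof}

\section{Proofs for the examples}

In both proofs we condition on $x_*$. Its statistics lie in a compact set of regular points with probability as close to one as we wish.

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Write $\Phi=f\circ\bu$. The function $f$ is smooth on $\cU$, by the argument used for $\bh$ in Lemma~\ref{lem:ode}. At $m=0$, the vector $z$ is independent of $(y,\bar X)$. Also $\E\bar X=0$ and $\E[y\bar X]=1/2$. Hence
\[
\partial_{m_i}f(v,0,I_K)=-v_i\,\E\big[\rho\,\one\{z_i\ge0\}\bar X\big]=-v_i/4\ne0 .
\]
So for small $T$, $|\nabla f(\bu_T)|\ge c$ with probability tending to one. By Lemma~\ref{lem:track}, $\bu(F_n(x_*))=\bu_T+O_\Prob(N^{-1/2})$, and $N^{-1/2}=o(r^{1/3})$. The upper bounds now follow from Theorem~\ref{thm:main}(1). For the lower bounds, apply Theorem~\ref{thm:main}(2) with $\epsilon=c_*/2$ and $\bw=\bu_T\pm c_*r^{1/3}\nabla f(\bu_T)/|\nabla f(\bu_T)|$, and expand $f$ to first order.
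\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xor}]
For the first claim we may assume that $r\to0$, by monotonicity. At $m=0$, the vector $z$ is independent of $(y,\bar X)$, and $\E[\bar X\mid y]=0$. So the $m$-component of $\bh$ vanishes on $\{m=0\}$. By Gronwall's inequality, the $m$-component of $\bu_T$ is $O(|m(x_*)|)=O_\Prob(N^{-1/2})$. Apply Theorem~\ref{thm:main}(2) with
\[
\bw=\bu_T+\Big(0,\ \frac{c_*r^{1/3}}{\sqrt{2K}}\,\varsigma,\ 0\Big),\qquad\epsilon=\frac{c_*}{2\sqrt{2K}},
\]
and use $\sqrt Nr^{1/3}\to\infty$. The second claim follows from Proposition~\ref{prop:lipschitz}(1).
\end{proof}

\section{Proofs of technical lemmas}\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Given $(y,\bar X)$, the vector $z$ has law $\cN(m\bar X,R/\lambda)$, whose density is smooth in $(m,R)$ on $\cU$. Substitute $\zeta=z-m\bar X$. For fixed $(y,\bar X,z)$, the vector $\xi$ is then smooth in $(v,m)$, and its derivatives grow polynomially in $(\bar X,z)$. So we may differentiate under the integral sign, and $\bh$ is smooth.

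Since $|a|\le|v|$ and $|b|\le|z|$, the quantity $|v|^2+|m|^2+\tr R$ grows at most exponentially along solutions. Completing the square gives
\[
a\zeta^{\mathsf T}+\zeta a^{\mathsf T}+\frac{c_\delta}\lambda aa^{\mathsf T}\succeq-\frac\lambda{c_\delta}\zeta\zeta^{\mathsf T}.
\]
As $\E\zeta\zeta^{\mathsf T}=R/\lambda$, we get $\dot R\succeq-(2\alpha+1/c_\delta)R$. Hence $R_t\succeq e^{-(2\alpha+1/c_\delta)t}R_0$, and solutions stay in compact subsets of $\cU$ on bounded time intervals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For any gates, $v^+=\kappa v+\delta b$, $m^+=\kappa m+\delta a\bar X^{\mathsf T}$, and
\[
R^+=\kappa^2R+\kappa\delta(a\zeta^{\mathsf T}+\zeta a^{\mathsf T})+\delta^2|X^\perp|^2aa^{\mathsf T}.
\]
Here $|a|\le C$ and $|b|\le C(|\bar X|+|\zeta|)$. The vectors $\bar X$ and $\zeta$ are sub-Gaussian, and $\delta|X^\perp|^2-c_\delta/\lambda$ has $\psi_1$-norm $O(N^{-1/2})$. This proves everything except the last bound.

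For that bound, write $X^\perp=\lambda^{-1/2}\omega\,W_i^\perp/|W_i^\perp|+X'$, where $X'$ is orthogonal to $W^\perp_i$. The variable $\omega$ is standard Gaussian and independent of $(\bar X,X')$. We have
\[
z_i=m_i\cdot\bar X+(R_{ii}/\lambda)^{1/2}\omega,\qquad\Gamma\le\Gamma'+C(1+\omega^2),
\]
where $\Gamma'$ is a function of $(\bar X,X')$ with $\|\Gamma'\|_{\psi_1}\le C$. For small $c$, the product of $e^{cC\omega^2}$ with the Gaussian density is bounded. Since $R_{ii}\ge c$ on $\cK_1$, integrating over $\omega$ first gives the bound $Ct\,\E e^{c\Gamma'}\le Ct$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Stop the run when its statistics leave $\cK_1$. By Lemma~\ref{lem:step}, the increments $\Delta_\ell$ have conditional $\psi_1$-norm $O(1)$. They differ from the increments for the natural gates by at most $2\Gamma\sum_i\one\{0\le z_i<\gamma'\}$. So their conditional means are $O(N^{-1/2}+\gamma')$. By (F1), for any fixed $c'\in(0,1)$, the partial sums of the centered increments stay below $c'tN$ with probability at least $1-Ce^{-ct^2N}$. Take $c'$ and the constant in the hypothesis small enough. Then \eqref{eq:gronwall} gives $|\bu(x_\ell)-\bw_{\ell\delta}|\le t$ up to and including the stopping time. Since $t\le\eta_0/2$, the statistics never leave $\cK_1$.
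\end{proof}

\end{document}
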